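\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Inverse of the flow of the free Jacobi process]{A short proof of the Demni--Hamdi theorem on the flow of the free Jacobi process associated with a single projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the free Jacobi process associated with a single projection of trace in $(0,1)$, at a time $t>0$. Demni and Hamdi showed that the flow governing its spectral dynamics maps a subdomain of the unit disc conformally onto the disc, and that the Aleksandrov--Clark measure at $z=1$ of its inverse has a bounded density. We give a short proof of this theorem, starting from the partial differential equation for the Herglotz transform. The study of the boundary of the domain is replaced by the remark that a characteristic curve cannot cross the real axis. The proof yields an explicit bound on the density, as well as an inclusion left open by Demni and Hamdi. When the trace differs from $1/2$, we deduce that $z=1$ is isolated in the spectrum of the associated unitary operator and that the domain is not a Jordan domain.
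\end{abstract}

\maketitle

\section{Introduction}
The free Jacobi process was introduced by Demni (\cite{Dem}). In the case of a single projection $P$, it describes the position of $P$ relative to its conjugate by a free unitary Brownian motion. Its spectral distribution at time $t$ is encoded by that of a unitary operator $U_t$, the product of the two corresponding symmetries. When $P$ has trace $1/2$, this operator is distributed as the free unitary Brownian motion at time $2t$ (\cite{DHH}), whose law Biane described through an explicit conformal map $\xi_{2t}$ (\cite{Biane}). For an arbitrary trace, Demni and Hmidi found a partial differential equation (hereafter pde) for the Herglotz transform of the law of $U_t$ and computed its characteristic flow on a real interval (\cite{Dem-Hmi}).

Demni and Hamdi then studied this flow in the unit disc (\cite{DH}). Their main result is that it is a conformal map onto the disc, and that the Aleksandrov--Clark measure at $z=1$ of its inverse has a bounded density. The hard part is to keep the domain of the flow away from $z=1$. They do so by combining an estimate in a half-plane, a long trigonometric analysis of the boundary equation and a geometric argument. They also point out that much more would follow if $|\xi_{2t}|\leq 1$ held, in a suitable variable, on the boundary of the domain, and they leave this inclusion open. Hamdi later considered arbitrary pairs of projections (\cite{Ham1}, \cite{Ham2}, \cite{Ham3}). His treatment of the hard part (\cite{Ham1}, Lemma 3.7) combines a limit along the real axis with the assertion, for which he refers to \cite{BB}, that the domain is bounded by a Jordan curve. We shall see that this assertion fails for a single projection of trace different from $1/2$.

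In this paper, we prove the theorem of Demni and Hamdi, for every trace in $(0,1)$ and every $t>0$, without looking at the boundary. We integrate the characteristic curves backward in time and obtain an identity which holds along each of them. This identity gives the univalence at once. Taking its imaginary part, and using that a curve cannot cross the real axis, we get the inclusion left open in \cite{DH}. The bound on the density then follows from $e^x\geq 1+x$. Apart from the pde, the proof uses only textbook facts on differential equations and analytic functions. In particular, the formula for the flow and the mass of the atom at $z=1$, which \cite{DH} takes from \cite{Dem-Hmi}, are recovered along the way.

The new step is the sign argument just described, and the other ingredients have precedents. The conservation law along the characteristics is due to \cite{Dem-Hmi}. The link with L\"owner equations comes from \cite{Izu-Ued} and \cite{DH}, and backward integration is the usual way to invert a L\"owner flow (\cite{Law}, Chapter 4). A Riccati equation similar to ours is solved near the origin in \cite{DH2}, Section 2. Finally, our identity \eqref{Xi} at the final time, and the use of analytic continuation to invert the flow, appear at the end of Section 3 of \cite{DH}.

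Section 2 fixes the notation and states the pde. Section 3 contains the theorem and its complete proof. In Section 4, we draw consequences for the spectrum and the moments of $U_t$. Section 5 contains two remarks on the boundary of the domain.

\section{Reminder and notations}
Let $\mathscr{A}$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $P\in\mathscr{A}$ be a projection with $0<\tau(P)<1$, and let $(Y_t)_{t\geq0}$ be a free unitary Brownian motion starting at ${\bf 1}$ and $\star$-free from $P$. The free Jacobi process is $J_t:=PY_tPY_t^{\star}P$. Put
\begin{equation*}
S:=2P-{\bf 1},\qquad \kappa:=\tau(S)\in(-1,1),\qquad U_t:=SY_tSY_t^{\star}.
\end{equation*}
The parameter $\kappa$ is fixed throughout and omitted from the notation. We write $\mathbb{D}$ for the open unit disc, $\mathbb{T}$ for the unit circle, $\nu_t$ for the spectral distribution of $U_t$, and
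\begin{equation*}
H_t(z):=\int_{\mathbb{T}}\frac{\zeta+z}{\zeta-z}\,\nu_t(d\zeta)=1+2\sum_{n\geq1}\tau(U_t^n)z^n,\qquad z\in\mathbb{D},
\end{equation*}
for its Herglotz transform. Then $\Re H_t>0$. Since $SU_tS=U_t^{\star}$, the moments are real, so $H_t$ is real on $(-1,1)$.

The only result from free probability that we use is the pde (\cite{Dem-Hmi}, Proposition 3.3), which is also the starting point of \cite{DH}:
\begin{equation}\label{Pde}
\partial_tH_t=-\frac z2\,\partial_z\left[H_t^2-\kappa^2H_0^2\right],\qquad H_0(z)=\frac{1+z}{1-z}.
\end{equation}
It is the generating form of the moment equations given by the free It\^o formula:
\begin{equation*}
\frac{d}{dt}\tau(U_t^n)=-n\tau(U_t^n)-n\sum_{j=1}^{n-1}\tau(U_t^j)\tau(U_t^{n-j})+\kappa^2n^2,\qquad n\geq1.
\end{equation*}
The right-hand side is bounded by $2n^2$, so $(t,z)\mapsto H_t(z)$ is $C^1$ on $[0,\infty)\times\mathbb{D}$.

Next, consider the conformal map
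\begin{equation*}
r(z):=\frac{4z}{(1+z)^2}=1-\frac1{H_0(z)^2}
\end{equation*}
from $\mathbb{D}$ onto $\mathbb{C}\setminus[1,\infty)$, and let $\alpha$ be its inverse. Direct computation gives
\begin{equation}\label{Szego}
zr'(z)=\frac{r(z)}{H_0(z)},\qquad \Im r(z)=\frac{4(1-|z|^2)}{|1+z|^4}\,\Im z,\qquad r(e^{i\theta})=\frac1{\cos^2(\theta/2)}.
\end{equation}
All square roots are principal. Since $H_0^2$ omits $(-\infty,0]$ in $\mathbb{D}$, the function
\begin{equation*}
A(z):=\sqrt{\kappa^2+(1-\kappa^2)H_0(z)^2}
\end{equation*}
is analytic in $\mathbb{D}$, has positive real part, and satisfies $A^2\neq\kappa^2$ and
\begin{equation}\label{Ratio}
\frac{A(z)^2}{A(z)^2-\kappa^2}=\frac{1-\kappa^2r(z)}{1-\kappa^2}.
\end{equation}
Finally, define the meromorphic functions
\begin{equation*}
\xi_{2t}(a):=\frac{a-1}{a+1}e^{ta},\qquad g_t(a):=\frac{a^2}{a^2-\kappa^2}\,r(\xi_{2t}(a)).
\end{equation*}
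The \emph{flow} of \cite{Dem-Hmi} and \cite{DH} is $\psi_t:=\alpha\circ g_t\circ A$. It is analytic, with values in $\mathbb{D}$, on the open set
\begin{equation*}
\Sigma_t:=\{z\in\mathbb{D}:\ g_t(A(z))\in\mathbb{C}\setminus[1,\infty)\}.
\end{equation*}
This set contains $0$, and we denote by $\Lambda_t$ its connected component containing $0$.

\section{Inverse of the flow: univalence and the Aleksandrov--Clark measure}
Parts (i), (ii) and (iv) of the following theorem are Proposition 1, Proposition 2 and Corollary 1 of \cite{DH}, with an explicit constant added. Part (iii) replaces their Proposition 3.

\begin{thm}
Let $\kappa\in(-1,1)$ and $t>0$, and set $C_t:=2+\sqrt{2/t}$.
\begin{enumerate}
\item[(i)] The flow $\psi_t$ is a bijection from $\Lambda_t$ onto $\mathbb{D}$.
\item[(ii)] There is a unique probability measure $N_t$ on $\mathbb{T}$, the Aleksandrov--Clark measure of $\psi_t^{-1}$ at $1$, such that for all $w\in\mathbb{D}$,
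\begin{equation}\label{Ext}
H_0(\psi_t^{-1}(w))=\sqrt{\frac{H_t(w)^2-\kappa^2H_0(w)^2}{1-\kappa^2}}=\int_{\mathbb{T}}\frac{\zeta+w}{\zeta-w}\,N_t(d\zeta).
\end{equation}
\item[(iii)] For all $z\in\Lambda_t$, we have $|\xi_{2t}(A(z))|<1$ and $|A(z)-1|<\sqrt{2/t}$.
\item[(iv)] The function \eqref{Ext} is bounded by $C_t/\sqrt{1-\kappa^2}$. Consequently, $\Lambda_t$ is at a positive distance from $1$, and $N_t$ has a density with respect to $d\theta/2\pi$ which is bounded by the same constant.
\end{enumerate}
\end{thm}

For $w\in\mathbb{D}$, consider the characteristic curve which ends at $w$ at time $t$:
\begin{equation}\label{Char}
\dot z_s=z_sH_s(z_s),\qquad z_t=w.
\end{equation}
Since $\Re H_s>0$, the modulus $|z_s|$ is nondecreasing in $s$. Going backward in time, the solution therefore stays in $\{|z|\leq|w|\}$, so it exists on all of $[0,t]$. It depends analytically on $w$, and
\begin{equation*}
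f(w):=z_0
\end{equation*}
defines an analytic self-map of $\mathbb{D}$ with $f(0)=0$. Moreover, the vector field is real on $(-1,1)$. By uniqueness, a solution which is real at one time is real at all times. Hence
\begin{equation}\label{Sign}
\text{the sign of $\Im z_s$ (positive, negative or zero) does not depend on $s$.}
\end{equation}

\begin{lem}\label{Lemma}
Put $a:=A(z_0)$ and $m_s:=H_s(z_s)/H_0(z_s)$. Then, for $0\leq s\leq t$,
\begin{gather}
H_s(z_s)^2-\kappa^2H_0(z_s)^2=(1-\kappa^2)H_0(z_0)^2=a^2-\kappa^2,\label{Cons}\\
\xi_{2s}(a)=\frac{a-m_s}{a+m_s}\neq-1,\label{Xi}\\
r(z_s)=g_s(a).\label{Flow}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{Pde}, the function $Q_s:=H_s^2-\kappa^2H_0^2$ satisfies $\partial_sQ_s+zH_s\partial_zQ_s=0$. Thus $Q_s(z_s)$ is constant, which is \eqref{Cons}. Dividing by $H_0(z_s)^2$ and using $1/H_0^2=1-r$, we get
\begin{equation}\label{Square}
a^2-m_s^2=(a^2-\kappa^2)\,r(z_s).
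\end{equation}
By \eqref{Szego} and \eqref{Char}, the derivative of $r(z_s)$ is $m_sr(z_s)$. Differentiating \eqref{Square} and dividing by $m_s\neq0$ therefore gives
\begin{equation*}
2\dot m_s=m_s^2-a^2,\qquad m_0=1.
\end{equation*}
The constant $-a\neq1$ solves the same equation, so $a+m_s$ never vanishes. The quotient $q_s:=(a-m_s)/(a+m_s)$ satisfies
\begin{equation*}
\dot q_s=-\frac{2a\dot m_s}{(a+m_s)^2}=aq_s,\qquad q_0=\frac{a-1}{a+1},
\end{equation*}
and $q_s\neq-1$ because $a\neq0$. This proves \eqref{Xi}. Finally, $a^2r(q_s)=a^2-m_s^2$, so \eqref{Square} becomes \eqref{Flow}.
\end{proof}

\begin{proof}[Proof of the theorem]
(i) At $s=t$, identity \eqref{Flow} reads $g_t\circ A\circ f=r$. Hence $f(\mathbb{D})\subset\Sigma_t$ and $\psi_t\circ f=\mathrm{id}$. The set $f(\mathbb{D})$ is open, connected and contains $0$, so it lies in $\Lambda_t$. The equality $f\circ\psi_t=\mathrm{id}$ holds on $f(\mathbb{D})$, hence on $\Lambda_t$ by the identity theorem. Thus $\psi_t:\Lambda_t\to\mathbb{D}$ is a bijection with inverse $f$.

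\smallskip
(ii) The function $H_0\circ f$ has positive real part and equals $1$ at the origin. The first equality in \eqref{Ext} is therefore \eqref{Cons} at $s=t$, and the second is the Herglotz representation theorem.

\smallskip
(iii) By (i), every point of $\Lambda_t$ is the starting point $z_0$ of a curve \eqref{Char}. Let $a=A(z_0)$. Since $\Re a>0$, we have $|\xi_0(a)|<1$. Suppose that $|\xi_{2t}(a)|\geq1$. Then $|\xi_{2s}(a)|=1$ for some $s\in(0,t]$, and $\lambda:=r(\xi_{2s}(a))$ belongs to $[1,\infty)$ by \eqref{Szego} and \eqref{Xi}. In view of \eqref{Ratio}, identity \eqref{Flow} becomes
\begin{equation*}
(1-\kappa^2)\,r(z_s)+\lambda\kappa^2\,r(z_0)=\lambda.
\end{equation*}
By \eqref{Szego} and \eqref{Sign}, the imaginary parts of $r(z_s)$ and $r(z_0)$ have the same sign. As $\lambda$ is real, both vanish. But the real values of $r$ in $\mathbb{D}$ are less than $1$, so the left-hand side is less than $1-\kappa^2+\lambda\kappa^2\leq\lambda$. This contradiction proves that $|\xi_{2t}(a)|<1$.

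With $x:=\Re a>0$, it follows that
\begin{equation*}
|a-1|^2(1+2tx)\leq|a-1|^2e^{2tx}<|a+1|^2=|a-1|^2+4x,
\end{equation*}
whence $|a-1|^2<2/t$.

\smallskip
(iv) By (iii), for $z\in\Lambda_t$,
\begin{equation*}
(1-\kappa^2)|H_0(z)|^2=|A(z)-\kappa|\,|A(z)+\kappa|\leq C_t^2.
\end{equation*}
This is the stated bound, and it keeps $z$ away from the pole of $H_0$. The density bound follows because $N_t$ is the weak limit, as $\rho\to1^-$, of the measures $\Re H_0(f(\rho e^{i\theta}))\,d\theta/2\pi$.
\end{proof}

\section{Consequences}
We first recover the Lebesgue decomposition of $\nu_t$. The mass of the atom was found in \cite{Dem-Hmi}. The boundedness of the density, without an explicit constant, is stated in \cite{Ham3}, Proposition 4.3, from which we borrow the last inequality of the proof.

\begin{cor}\label{Cor1}
For $\kappa\in(-1,1)$ and $t>0$, the measure $\nu_t-|\kappa|\delta_1$ is positive and has a density bounded by $C_t$ with respect to $d\theta/2\pi$.
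\end{cor}

\begin{proof}
By the theorem, $|H_t^2-\kappa^2H_0^2|\leq C_t^2$ in $\mathbb{D}$. As $x\to1^-$, the square of $H_t(x)/H_0(x)$ therefore tends to $\kappa^2$. The ratio itself tends to $\nu_t\{1\}$ by dominated convergence, so $\nu_t\{1\}=|\kappa|$. Thus $L:=H_t-|\kappa|H_0$ is the Herglotz transform of the positive measure $\nu_t-|\kappa|\delta_1$, and
\begin{equation*}
(\Re L)^2\leq\Re L\cdot\Re(L+2|\kappa|H_0)\leq|H_t^2-\kappa^2H_0^2|\leq C_t^2.
\end{equation*}
We conclude as in (iv).
\end{proof}

According to Corollary 2 of \cite{DH}, the point $z=1$ belongs only to the discrete spectrum of $U_t$ when $\kappa\neq0$. The argument given there shows that $\Re L$ has radial limit zero at $1$. We prove that there is in fact a gap. Put
\begin{equation*}
K_t:=A\circ\psi_t^{-1},\qquad M(a):=a\,\frac{1-\xi_{2t}(a)}{1+\xi_{2t}(a)}.
\end{equation*}
Lemma \ref{Lemma} at $s=t$ and the definition of $g_t$ give
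\begin{equation}\label{KM}
g_t\circ K_t=r,\qquad H_t=H_0\cdot(M\circ K_t),\qquad 1-g_t(a)=\frac{M(a)^2-\kappa^2}{a^2-\kappa^2}.
\end{equation}

\begin{cor}\label{Cor2}
If $0<|\kappa|<1$ and $t>0$, then $1$ is an isolated point of the spectrum of $U_t$.
\end{cor}

\begin{proof}
For $w\in(0,1)$, the curve \eqref{Char} stays in $(0,1)$, so $K_t(w)>1$. By (iii), there is a sequence $w_n\to1^-$ such that $K_t(w_n)$ converges to some $b\in[1,\infty)$. The functions $g_t$ and $M$ are analytic near $[1,\infty)$ and real on the real axis. By \eqref{KM} and the previous proof, $g_t(b)=1$ and $M(b)=|\kappa|$. Since $g_t(1)=0$, we have $b>1$. Taking the logarithmic derivative of $(a-M(a))/(a+M(a))=\xi_{2t}(a)$ at $b$, we find
\begin{equation*}
\frac{2|\kappa|-2bM'(b)}{b^2-\kappa^2}=\frac2{b^2-1}+t>\frac{2|\kappa|}{b^2-\kappa^2}.
\end{equation*}
Hence $M'(b)<0$, and $g_t'(b)=-2|\kappa|M'(b)/(b^2-\kappa^2)>0$ by \eqref{KM}.

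Thus $g_t$ has an analytic local inverse $\gamma$ on a small disc $B$ centered at $1$, with $\gamma(1)=b$ and $\gamma$ real on $B\cap\mathbb{R}$. For large $n$, the point $K_t(w_n)$ lies in the open set $\gamma(B)$, so $K_t\circ\alpha=\gamma$ near $r(w_n)$. This equality extends to the connected set $B\setminus[1,\infty)$. Therefore, for all $w\in\mathbb{D}$ close to $1$,
\begin{equation}\label{Local}
K_t(w)=\gamma(r(w)),\qquad H_t(w)=H_0(w)\,M(\gamma(r(w))).
\end{equation}
On $\mathbb{T}\setminus\{\pm1\}$, the function $r$ is real and $H_0$ is purely imaginary. So $\Re H_t$ extends continuously by zero to $I\setminus\{1\}$ for some open arc $I\ni1$. It follows that $\nu_t(I\setminus\{1\})=0$, whereas $\nu_t\{1\}=|\kappa|>0$. Since $\tau$ is faithful, the support of $\nu_t$ is the spectrum of $U_t$.
\end{proof}

\begin{rem}
The moments follow exactly as in \cite{DH}, Corollary 3. Write $K_t(z)=1+2\sum_{n\geq1}b_n(t)z^n$ and $b_0:=1$. By \eqref{KM}, $K_t$ is the inverse of $\alpha\circ g_t$, whose Taylor coefficients were computed in \cite{Demni}. By \eqref{Cons}, the pde reads $\partial_tH_t=-(z/2)\partial_z(K_t^2)$, and comparing coefficients gives
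\begin{equation*}
\tau(U_t^n)=1-n\int_0^t\sum_{j=1}^nb_j(s)b_{n-j}(s)\,ds,\qquad n\geq1.
\end{equation*}
\end{rem}

\section{Boundary behavior of $\psi_t^{-1}$}
We first relate part (iii) of the theorem to the boundary statements of \cite{DH}. Let $\kappa\in(-1,1)$ and $t>0$. The function $A$ is the product of the square roots of $\sqrt{1-\kappa^2}\,H_0\pm i\kappa$, so it extends continuously to $\overline{\mathbb{D}}\setminus\{1\}$. This set contains $\overline{\Lambda_t}$ by (iv), and (iii) yields
\begin{equation*}
\partial\Lambda_t\subset\{z:\ |\xi_{2t}(A(z))|\leq1\}.
\end{equation*}
This is the inclusion left open in Section 5 of \cite{DH}. Similarly, let $G_t$ be the connected component containing $1$ of $\{a\in\mathbb{C}:\ g_t(a)\in\mathbb{C}\setminus[1,\infty)\}$. The equality $K_t\circ\alpha\circ g_t=\mathrm{id}$ holds on the open subset $K_t(\mathbb{D})$ of $G_t$, hence on $G_t$. Therefore
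\begin{equation*}
G_t=K_t(\mathbb{D})\subset\{a:\ \Re a>0,\ |a-1|<\sqrt{2/t}\},
\end{equation*}
which contains both assertions of Proposition 3 in \cite{DH}.

Now assume in addition that $\kappa\neq0$. By \eqref{Local}, for $w\in\mathbb{D}$ close to $1$,
\begin{equation*}
\psi_t^{-1}(w)=H_0^{-1}\left(\sqrt{\frac{\gamma(r(w))^2-\kappa^2}{1-\kappa^2}}\right).
\end{equation*}
Since $\gamma(1)>1$, the right-hand side is analytic near $w=1$. By \eqref{Szego}, it takes the same value at $e^{i\theta}$ and $e^{-i\theta}$ for small $\theta$, and this value lies in $(0,1)$. Thus $\psi_t^{-1}$ folds an arc around $1$ onto a real slit. By Carath\'eodory's theorem (\cite{Pom}, Chapter 2), a conformal map from $\mathbb{D}$ onto a Jordan domain extends to a homeomorphism of the closures. Hence $\Lambda_t$ is not a Jordan domain.

As $\Lambda_t=f(\mathbb{D})$ is the set of points whose characteristic curve is still in $\mathbb{D}$ at time $t$, it is the domain denoted $\Omega_t$ in \cite{Ham1} and \cite{Ham2}. The Jordan curve property stated in \cite{Ham1}, Proposition 3.6, and in \cite{Ham2}, Proposition 2.1, therefore fails in this case. Here, as elsewhere, we refer to the arXiv versions of Hamdi's papers.

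\begin{thebibliography}{99}
\bibitem{BB} S. T. Belinschi, H. Bercovici. Partially defined semigroups relative to multiplicative free convolution. \emph{Int. Math. Res. Not.} (2005), no. 2, 65--101.
\bibitem{Biane} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.
\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008), 118--143.
\bibitem{Demni} N. Demni. Free Jacobi process associated with one projection: local inverse of the flow. \emph{Complex Anal. Oper. Theory} 10 (2016), 527--543.
\bibitem{DH} N. Demni, T. Hamdi. Inverse of the flow and moments of the free Jacobi process associated with a single projection. arXiv:1611.00233.
\bibitem{DH2} N. Demni, T. Hamdi. Spectral distribution of the free Jacobi process with equal rank projections. arXiv:2501.07552.
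\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012), 1351--1368.
\bibitem{Dem-Hmi} N. Demni, T. Hmidi. Spectral distribution of the free Jacobi process associated with one projection. \emph{Colloq. Math.} 137 (2014), 271--296.
\bibitem{Ham1} T. Hamdi. Liberation, free mutual information and orbital free entropy. arXiv:1702.05783.
\bibitem{Ham2} T. Hamdi. Free mutual information for two projections. arXiv:1710.05986.
\bibitem{Ham3} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. \emph{Anal. PDE} 11 (2018), no. 8. arXiv:1711.07382.
\bibitem{Izu-Ued} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015), 45--66.
\bibitem{Law} G. F. Lawler. \emph{Conformally Invariant Processes in the Plane}. Mathematical Surveys and Monographs 114, American Mathematical Society, 2005.
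\bibitem{Pom} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\end{thebibliography}

\end{document}
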